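\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\Lsc}{{\rm Lsc}}
\newcommand{\LACG}{{\rm LACG}}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\del}{\partial}
\newcommand{\dbar}{\overline{\partial}_P}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar x}
\newcommand{\gu}{g^{\natural}}
\newcommand{\gsu}{g^{\natural\natural}}

\begin{document}
\begin{center}
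{\large\sc Broken links between regular functions and subdifferentials\\
in infinite dimension}
\medskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
Let $\Rcal(X)$ be the class of extended-real-valued lower semicontinuous
functions on a Banach space $X$ that are regular in the sense of Rockafellar,
have a convex domain, and are Lipschitz on each closed segment of this domain.
We prove that the Clarke subdifferential determines the members of $\Rcal(X)$
among lower semicontinuous functions if and only if $X$ is finite dimensional.
Every infinite dimensional $X$ carries a regular function, finite and
$C^\infty$ on a compactly embedded Hilbert space and infinite elsewhere, which
has the same Clarke subdifferential as a lower semicontinuous function that
does not differ from it by a constant. A second pair of functions does the same
for the proximal, Fr\'echet and Hadamard subdifferentials. This answers a
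question of Lassonde in the negative, and shows that his upper semismoothness
condition has to be tested along sequences on which the function tends to
$+\infty$.

\section{Introduction}

This paper concerns the limits of the subdifferential determination property.
As in Lassonde \cite{Las}, a class $\mathcal G$ of functions on a Banach space
$X$ is \textit{determined} in a class $\mathcal F$, for a subdifferential
$\del$, when
\[
\del f(x)\subset\del g(x)\text{ for all }x\in\Omega
\quad\Longrightarrow\quad f=g+{\rm const}\text{ on }\Omega\cap\dom f
\]
for all $g\in\mathcal G$, $f\in\mathcal F$ and all open convex sets $\Omega$
meeting $\dom f$. The largest comparison class is the class $\Lsc(X)$ of proper
lower semicontinuous (lsc) functions $X\to\xR$.

The subject starts with the theorems of Moreau \cite{Mor65} and Rockafellar
\cite{Roc70} on convex functions. Many of the later results deal with
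\textit{regular} functions under some further hypothesis: local Lipschitz
continuity (Rockafellar \cite{Roc82}), directional Lipschitz continuity
(Thibault--Zlateva \cite{TZla05}), the primal lower nice property (Poliquin
\cite{Pol91}, Thibault--Zagrodny \cite{TZ95} and, in Banach spaces,
Ivanov--Konstantinov--Zlateva \cite{IKZ25}), or prox-regularity of both
functions (Boralugoda--Poliquin \cite{BP06}).

Extending work of Thibault--Zagrodny \cite{TZ05,TZ10}, Lassonde
\cite{Las18b,Las} uses a hypothesis on the radial subderivative $g^r$ instead.
Put
\begin{equation}\label{natural}
\gsu(\xb;u):=\inf_{\alpha\ge0}\ \limsup_{x\to\xb}\ g^r(x;u+\alpha(\xb-x)).
\end{equation}
The class $\Lsc^{\natural\natural}(X)$ consists of the lsc functions $g$ with
convex domain such that $\gsu(x;u)=g^r(x;u)<+\infty$ whenever
$[\xb,\xb+u]\subset\dom g$ and $x\in[\xb,\xb+u[$. It contains the lsc convex
functions and the locally Lipschitz regular functions, and it is determined in
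$\Lsc(X)$ \cite[Theorem 4.2\,(1)]{Las}. Its members are locally Lipschitz along
the open segments of their domain. In \cite[Subsection 5.1]{Las}, the question
is raised whether all radially Lipschitz lsc regular functions belong to
$\Lsc^{\natural\natural}(X)$. A positive answer would replace
\eqref{natural} by a very simple sufficient condition for determination.

The classical counterexamples to determination
\cite{Roc82,Ben98,BMW01} have no bearing on this question, since they are
locally Lipschitz and therefore not regular. There are also easy regular
counterexamples on the real line, but they rely on a jump or an infinite slope
(see Subsection \ref{endpoints}). To rule these out, we consider the class
\begin{multline*}
\Rcal(X):=\{g\in\Lsc(X): g\text{ is regular, }\dom g\text{ is convex,}\\
g\text{ is Lipschitz on every segment }[x,y]\subset\dom g\}.
\end{multline*}

We show that in infinite dimension not only the proposed inclusion, but the
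determination property itself, is false for $\Rcal(X)$. In \textit{every}
infinite dimensional Banach space we construct three pairs $g\in\Rcal(X)$,
$f\in\Lsc(X)$, with $g-f$ unbounded on $\dom g$ near the origin, such that
respectively (Theorem \ref{main}):
\begin{itemize}\itemsep0pt
\item[(1)] $\del f\subset\del g$ for all subdifferentials between the proximal
and the Clarke subdifferentials, and $f$ too is Lipschitz on the segments of a
linear domain;
\item[(2)] $\del f=\del g$ for the Clarke and the Mordukhovich subdifferentials;
\item[(3)] $\del f=\del g$ for the proximal, Fr\'echet and Hadamard
subdifferentials.
\end{itemize}
To our knowledge, these are the first examples of functions in $\Rcal(X)$ that
are not subdifferentially determined. For the Clarke subdifferential there is
no such example in finite dimension (Theorem \ref{dimension}).

Our functions $g$ are much better than regular. The domain of $g$ is a Hilbert
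space $Y$ compactly embedded in $X$, the function $g$ is $C^\infty$ on $Y$, and
below any given level its epigraph is that of the sum of a lsc convex function
and a $C^\infty$ function. When $X$ is separable, $Y$ can be taken dense and
$\del g$ at most single-valued. Moreover, $g$ satisfies Lassonde's condition
as soon as the upper limit in \eqref{natural} is restricted to a sublevel set
of $g$. The usual limiting constructions of variational analysis only involve
points $x$ with $g(x)\to g(\xb)$. The same economy is therefore impossible in
\eqref{natural}: one cannot even discard the sequences with $g(x)\to+\infty$
(Corollary \ref{sharp}). These examples are extended-real-valued in an
essential way. Lassonde's question also has a negative answer for real-valued
functions on $\ell^2$ (Subsection \ref{realvalued}), but there we make no claim
about determination.

The method is as follows. We build a function whose subgradients all sit on
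countably many pieces, on each of which it agrees with a smooth function on
$Y$. The pieces accumulate in $X$ but go to infinity in $Y$. Hence they can be
raised by different constants and then glued into one smooth function on $Y$.
Section \ref{facts} collects the facts we need. The gluing is done in Section
\ref{mosaics} and the pieces are constructed in Section \ref{constructions}.
Section \ref{results} contains the main theorems, and Section \ref{examples}
two further examples and some comments.

\section{Subderivatives and subdifferentials}\label{facts}

Let $X$ be a real Banach space with closed unit ball $B_X$ and dual $X^*$, and
let $\N^*:=\{1,2,\dots\}$. Let $f\in\Lsc(X)$, $\xb\in\dom f$ and $u\in X$. We
write $x\to_f\xb$ when $(x,f(x))\to(\xb,f(\xb))$. The radial, directional and
Clarke--Rockafellar subderivatives are
\begin{gather*}
f^r(\xb;u):=\liminf_{t\searrow0}\frac{f(\xb+tu)-f(\xb)}{t},\qquad
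f^d(\xb;u):=\liminf_{t\searrow0,\ u'\to u}\frac{f(\xb+tu')-f(\xb)}{t},\\
f^\uparrow(\xb;u):=\sup_{\delta>0}\ \limsup_{t\searrow0,\ x\to_f\xb}\
\inf_{\|u'-u\|\le\delta}\frac{f(x+tu')-f(x)}{t}.
\end{gather*}
The function $f$ is \textit{regular} if $f^d=f^\uparrow$ on $\dom f\times X$.

The \textit{Hadamard} and \textit{Clarke} subdifferentials $\del_Hf(\xb)$ and
$\del_Cf(\xb)$ are the sets of $x^*\in X^*$ majorized by $f^d(\xb;\cdot)$ and
by $f^\uparrow(\xb;\cdot)$ respectively. The \textit{proximal} subdifferential
$\del_Pf(\xb)$ is the set of $x^*$ such that, for some $r\ge0$,
\[
f(x)\ge f(\xb)+\la x^*,x-\xb\ra-r\|x-\xb\|^2\quad\text{for all $x$ near $\xb$.}
\]
We denote by $\dbar f(\xb)$ the set of norm limits of sequences
$x_i^*\in\del_Pf(x^i)$ with $x^i\to_f\xb$. All these sets are empty outside
$\dom f$. It follows from the definitions that
\[
\del_Pf\subset\del_Hf\subset\del_Cf\qquad\text{and}\qquad
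\del_Pf\subset\dbar f\subset\del_Cf .
\]
The Fr\'echet subdifferential lies between $\del_P$ and $\del_H$. Its weak$^*$
sequential limiting version, the Mordukhovich subdifferential, lies between
$\dbar$ and $\del_C$.

We call $\del_P$, $\del_H$, $\dbar$ and $\del_C$ the \textit{basic
subdifferentials}. The following standard properties will be used freely (see,
e.g., \cite{Roc80,Pen13}). Each basic subdifferential $\del f(\xb)$, like
$f^d(\xb;\cdot)$ and $f^\uparrow(\xb;\cdot)$, depends only on the epigraph of
$f$ near $(\xb,f(\xb))$. If $\Theta$ is a $C^2$ diffeomorphism of $X$, then
\begin{equation}\label{chain}
\del(f\circ\Theta)(x)=\Theta'(x)^*\,\del f(\Theta(x)).
\end{equation}
If $\phi$ is lsc convex and $w$ is $C^2$, then $\phi+w$ is regular, and each of
its basic subdifferentials is the sum of $w'$ and the convex subdifferential of
$\phi$.

For a closed subset of a Banach space, the lower limit of the contingent cones
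is contained in the Clarke tangent cone. Applied to an epigraph, this theorem
gives:

\begin{fact}[Treiman \cite{Tre83}]\label{treiman}
For $f\in\Lsc(X)$, $\xb\in\dom f$ and $u\in X$,
\[
f^\uparrow(\xb;u)\le\sup_{\delta>0}\ \limsup_{x\to_f\xb}\
\inf_{\|u'-u\|\le\delta}f^r(x;u').
\]
\end{fact}

The next statements are needed only for the finite dimensional theorem.

\begin{fact}[\cite{Roc80,TZ95}]\label{classical}
Let $f\in\Lsc(X)$ and $\xb\in\dom f$.
\smallbreak
{\rm(1)} There is a sequence $x^i\to_f\xb$ with $\del_Cf(x^i)\ne\emptyset$.
If $\del_Cf(\xb)\neq\emptyset$, its support function is $f^\uparrow(\xb;\cdot)$.
\smallbreak
{\rm(2)} If $\del_Cf$ is bounded on an open ball containing $\xb$, then $f$ is
finite and Lipschitz on this ball.
\smallbreak
{\rm(3)} If $\dim X<\infty$ and $f^\uparrow(\xb;u)<+\infty$ for all $u$, then
$f$ is Lipschitz near $\xb$.
\end{fact}

\section{Links between mosaics and regular functions}\label{mosaics}

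In this section and the next, $X$ is infinite dimensional. A \textit{coordinate
system} is a biorthogonal family $(v_k,v_k^*)$ in $X\times X^*$, indexed by
$\Z$ or by $\N^*$, with $\sum_k\|v_k\|<\infty$. We write $x_k:=\la v_k^*,x\ra$
and denote by $V$ the linear span of the $v_k$. Biorthogonal sequences always
exist, with $V$ dense if $X$ is separable \cite[Section 1.f]{LT77}. Replacing
$(v_k,v_k^*)$ by $(\eps v_k,v_k^*/\eps)$, we can make $\|v_k\|$ as small as we
wish without changing the other pairs. Let
\[
Y:=\Big\{\sum_k\xi_kv_k:\xi\in\ell^2\Big\},\qquad
|x|:=\Big(\sum_kx_k^2\Big)^{1/2}\text{ on }Y,\qquad
|x|:=+\infty\text{ outside }Y.
\]
Then $(Y,|\cdot|)$ is a Hilbert space. Its balls $Y_R:=\{x:|x|\le R\}$ are
compact in $X$, and on them the topology of $X$ is the weak topology of $Y$. In
particular, $|\cdot|^2$ is lsc and convex on $X$.

A function on $X$ is \textit{cylindrical} if it is a $C^\infty$ function of
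finitely many coordinates $x_k$. It is \textit{elementary} if it has the form
$|\cdot|^2+w$ with $w$ cylindrical. We denote by $\Ecal(X)$ the class of
functions $g:X\to\xR$ such that, for some coordinate system,
\begin{itemize}\itemsep0pt
\item $\dom g=Y$, and $g(x)\to+\infty$ as $|x|\to\infty$;
\item on each ball $Y_R$, $g$ agrees with an elementary function.
\end{itemize}
If $g$ is elementary or belongs to $\Ecal(X)$, then $g$ is $C^\infty$ on the
Hilbert space $Y$. We write $g'$ for its derivative there and set
\[
Dg(x):=\{x^*\in X^*:\la x^*,v_k\ra=g'(x)v_k\text{ for all }k\}\ \text{ on }Y,
\qquad Dg(x):=\emptyset\ \text{ outside }Y.
\]
If $V$ is dense in $X$, the set $Dg(x)$ has at most one element.

\begin{proposition}[Regularity of the functions in $\Ecal(X)$]\label{regular}
Every $g\in\Ecal(X)$ belongs to $\Rcal(X)$ and satisfies
$\del_Pg=\del_Cg=Dg$. Moreover, for $\xb,u\in Y$ and $M\ge g(\xb)$,
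\begin{equation}\label{sublevel}
g^r(x;u)\to g^r(\xb;u)\in\R\quad\text{as }x\to\xb\text{ with }g(x)\le M.
\end{equation}
The equalities $\del_Pg=\del_Cg=Dg$ also hold for elementary $g$.
\end{proposition}

\begin{proof}
The convex subdifferential of $|\cdot|^2$ at $x\in Y$ is the set of $x^*$ with
$\la x^*,v_k\ra=2x_k$ for all $k$. This proves the last statement.

Let $g\in\Ecal(X)$ and $M\in\R$. Choose $R$ with
$\{g\le M\}\subset\{|\cdot|<R\}$, and $w$ cylindrical with $g=|\cdot|^2+w$ on
$Y_R$. Let $\phi$ be the lsc convex function equal to $|\cdot|^2$ on $Y_R$ and
to $+\infty$ elsewhere. The epigraphs of $g$ and $\phi+w$ coincide up to the
level $M$, and $\phi$ has the same subdifferential as $|\cdot|^2$ at the points
with $|x|<R$. Since $M$ is arbitrary, $g$ is lsc and regular, and
$\del_Pg=\del_Cg=Dg$. Being $C^\infty$ on $Y$, it is Lipschitz on segments.
Finally, if $g(x)\le M$, then $g^r(x;u)=2\sum_kx_ku_k+w'(x)u$, which is weakly
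continuous in $x\in Y_R$. This gives \eqref{sublevel}.
\end{proof}

A \textit{mosaic} is a sequence $(P_n,\varphi_n)_{n\ge0}$ of sets
$P_n\subset Y$ and elementary functions $\varphi_n$ such that:
\begin{itemize}\itemsep0pt
\item[(M1)] each function $\varphi_n-|\cdot|^{1/2}$ is bounded below on $Y$;
\item[(M2)] there are cylindrical functions $\chi_n:X\to[0,1]$ such that
$\chi_n=1$ on $P_n$, $\chi_n=0$ on $P_{n'}$ for $n'<n$, and, for each $R$,
$\chi_n=0$ on $Y_R$ for all large $n$;
\item[(M3)] every neighbourhood of $0$ in $X$ meets infinitely many $P_n$.
\end{itemize}
By (M2), the pieces $P_n$ are pairwise disjoint. We put $P:=\bigcup_nP_n$.
Given a basic subdifferential $\del$, we say that $h\in\Lsc(X)$ is
\textit{$\del$-carried} by the mosaic if
\[
h=\varphi_n\ \text{ and }\ \del h=D\varphi_n\ \text{ on each }P_n,
\qquad \del h=\emptyset\ \text{ outside }P.
\]

\begin{proposition}[Gluing]\label{gluing}
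For every mosaic there is $g\in\Ecal(X)$, with domain $Y$, such that the
following hold whenever $\del$ is a basic subdifferential and $h$ is
$\del$-carried by the mosaic.
\smallbreak
{\rm(1)} $\del h\subset Dg$, and $g-h$ is unbounded on $U\cap P$ for every
neighbourhood $U$ of $0$.
\smallbreak
{\rm(2)} If $h=+\infty$ on $Y\setminus P$, then the lsc function
$f:=\min\{g,h\}$ agrees with $h$ on $P$ and satisfies $\del f=Dg$ on $X$.
\end{proposition}

\begin{proof}
By (M1), there are constants $c_n\ge n+1$ with $\varphi_n+c_n\ge|\cdot|^{1/2}$.
Define on $Y$
\[
G_0:=\varphi_0+c_0,\qquad G_n:=(1-\chi_n)G_{n-1}+\chi_n(\varphi_n+c_n).
\]
Each $G_n$ is elementary and $G_n\ge|\cdot|^{1/2}$. By (M2), the sequence
$(G_n)$ is eventually constant on each $Y_R$, so its limit $g$ belongs to
$\Ecal(X)$. The derivative of $\chi_n$ vanishes wherever $\chi_n$ takes one of
its extreme values $0$ and $1$. Hence (M2) gives
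\[
g=\varphi_n+c_n\quad\text{and}\quad g'=\varphi_n'\qquad\text{on }P_n .
\]
Together with (M3), this proves (1).

For (2), let $x\in\dom f$. If $x\in P$ or $x\notin Y$, then $h(x)<g(x)$. Since
$g$ is lsc, the epigraphs of $f$ and $h$ coincide near $(x,f(x))$, so
$\del f(x)=\del h(x)=Dg(x)$. If $x\in Y\setminus P$, then $g(x)<h(x)$, and in
the same way $\del f(x)=\del g(x)=Dg(x)$. Outside $\dom f$, both sets are empty.
\end{proof}

We shall also use the following observation. Call \textit{finite shear} a map
$T(x)=x+\sum_jw_j(x)v_j$, where the sum is finite and the $w_j$ are bounded and
cylindrical. If $\varphi$ is elementary and satisfies the bound in (M1), then
the same is true of $\varphi\circ T$.

\section{Links between mosaics and subdifferentials}\label{constructions}

\subsection{A mosaic carrying a function which is Lipschitz on segments}
\label{first}

Let $b_k:=2^{-4^k}$ for $k\ge0$, so that $b_{k+1}=b_k^4$. For $k\ge1$,
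\begin{equation}\label{tail}
\sum_{j>k}2^jb_j\le2^{k+2}b_k^4\le b_k^2/4 ,
\end{equation}
and in particular $\sum_{j\ge1}2^jb_j\le1$. Take a coordinate system indexed by
$\Z$ with $\|v_k\|\le b_k^2$ for $k\ge1$. The coordinates of index $k\le0$ will
play a role only in Subsection \ref{second}. Put
\[
p(x):=\sum_{k\le0}x_k^2,\qquad N(x):=\sum_{k\ge1}b_k|x_k|,
\]
and let $Z\supset Y$ be the linear space of all sums $x=\sum_kx_kv_k$ with
$p(x)+N(x)<\infty$. On each set $\{x\in Z:p(x)+N(x)\le M\}$ these series
converge normally, so this set is compact in $X$.

Let $S:=\{0,1\}^{\N^*}$, with the product topology. For $s\in S$ and $k\ge1$,
define
\[
q_k^0(t):=t^2,\qquad q_k^1(t):=b_k\sqrt{b_k^2+t^2},\qquad
z_1(s):=0,\qquad z_{k+1}(s):=s_k\sum_{j=1}^ks_j2^{j-1}.
\]
Thus $z_k(s)$ depends only on $s_1,\dots,s_{k-1}$, and $0\le z_k(s)<2^{k-1}$.
Our function is
\[
h:=\inf_{s\in S}\phi_s,\qquad\text{where}\quad
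\phi_s(x):=p(x)+\sum_{k\ge1}q_k^{s_k}(x_k-z_k(s))\ \text{ on }Z
\]
and $\phi_s:=+\infty$ outside $Z$.

The function $q_k^1$ is $b_k$-Lipschitz and
$b_k|t|\le q_k^1(t)\le q_k^0(t)+b_k^2$. Hence, for all $s\in S$,
\begin{equation}\label{lower}
q_k^{s_k}(x_k-z_k(s))\ge b_k|x_k|-2^kb_k ,
\end{equation}
so that $\phi_s\ge p+N-1$ on $Z$. Also, $\phi_{(1,1,\dots)}$ is finite on $Z$.
On $Z\times S$, the function $(x,s)\mapsto\phi_s(x)$ is a sum of nonnegative
continuous functions. Its sublevel sets are therefore compact in $X\times S$.
It follows that $h$ is lsc, that $\dom h=Z$, that the set
$S(x):=\{s:\phi_s(x)=h(x)\}$ is nonempty for $x\in Z$, and that
\begin{equation}\label{closed}
x^i\to_hx,\quad s^i\in S(x^i),\quad s^i\to s\qquad\Longrightarrow\qquad
s\in S(x).
\end{equation}

\begin{lemma}[Thresholds]\label{threshold}
Let $x\in Z$, $s\in S(x)$, $k\ge1$ and $t_k:=x_k-z_k(s)$. If $s_k=0$, then
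$|t_k|\le2b_k$. If $s_k=1$, then $|t_k|\ge b_k$.
\end{lemma}

\begin{proof}
Let $s'_j:=s_j$ for $j<k$, $s'_k:=1-s_k$ and $s'_j:=1$ for $j>k$. Then
$z_j(s')=z_j(s)$ for $j\le k$, while for $j>k$,
\[
q_j^1(x_j-z_j(s'))\le q_j^1(t_j)+2^{j-1}b_j\le q_j^{s_j}(t_j)+2^jb_j .
\]
From $\phi_s(x)\le\phi_{s'}(x)$ and \eqref{tail}, we get
$q_k^{s_k}(t_k)\le q_k^{1-s_k}(t_k)+b_k^2/4$. Now
\begin{equation}\label{gamma}
q_k^0(t)-q_k^1(t)=b_k^2\,\gamma(|t|/b_k),\qquad
\gamma(\tau):=\tau^2-\sqrt{1+\tau^2}.
\end{equation}
The function $\gamma$ is strictly increasing on $[0,+\infty[$, with
$\gamma(1)<-1/4$ and $\gamma(2)>1/4$. Both assertions follow.
\end{proof}

For $s\in S(x)$, the function $\phi_s$ is finite and smooth along the
directions $u\in V$. We denote its derivative, which is linear in $u$, by
$\phi_s'(x)u$. Since $h\le\phi_s$ with equality at $x$,
\begin{equation}\label{upper}
h^r(x;u)\le\phi_s'(x)u\qquad\text{for all }u\in V .
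\end{equation}
By Lemma \ref{threshold}, for $k\ge1$,
\begin{equation}\label{slopes}
|\phi_s'(x)v_k|\le4b_k,\qquad\text{and}\qquad
|\phi_s'(x)v_k|\ge b_k/2\ \text{ if }s_k=1 .
\end{equation}

\begin{lemma}[Lipschitz continuity on segments]\label{lipschitz}
For $x,y\in Z$, one has $|(h-p)(y)-(h-p)(x)|\le4N(y-x)$. In particular, $h$ is
Lipschitz on every segment of $Z$.
\end{lemma}

\begin{proof}
Let $u\in V$. By \eqref{upper} and \eqref{slopes}, the lsc function
$t\mapsto(h-p)(x+tu)-4tN(u)$ has a nonpositive lower right Dini derivative
everywhere. It is therefore nonincreasing \cite[Theorem 2.1\,(1)]{Las}, so
\[
h(x+u)\le p(x+u)+(h-p)(x)+4N(u).
\]
Apply this to the partial sums of $\sum_k(y_k-x_k)v_k$ and use the lower
semicontinuity of $h$: the inequality holds for $u=y-x$. Then exchange $x$ and
$y$.
\end{proof}

For an integer $n\ge0$, let $s(n)\in S$ be the sequence of its binary digits,
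$n=\sum_js(n)_j2^{j-1}$, and let $m(n)$ be the position of the last digit $1$,
with $m(0):=0$. Put
\[
\varphi_n:=\phi_{s(n)},\qquad P_n:=\{x\in Z:s(n)\in S(x)\}.
\]

\begin{lemma}\label{ismosaic}
The sequence $(P_n,\varphi_n)$ is a mosaic. Moreover, if $x\in Y$, $y^i\in P_n$
and $y^i_k\to x_k$ for each $k\ge1$, then $x\in P_n$.
\end{lemma}

\begin{proof}
Write $m=m(n)$. We have $z_{m+1}(s(n))=n$ and $z_k(s(n))=0$ for $k>m+1$. So
$\varphi_n$ is elementary and $P_n\subset Y$. As $\varphi_n$ grows at least
linearly in $|x|$, (M1) holds. By Lemma \ref{threshold},
\begin{equation}\label{location}
|x_{m+1}-n|\le1/8\quad\text{and}\quad|x_k|\le2b_k\le1/8\ \text{ for }k>m+1,
\qquad\text{for all }x\in P_n .
\end{equation}
Hence (M2) holds with $\chi_n(x):=\beta(x_{m(n)+1}-n)$, where
$\beta:\R\to[0,1]$ is smooth, equal to $1$ on $[-1/4,1/4]$ and to $0$ outside
$[-1/2,1/2]$.

For $m\ge1$, consider the point $x=3b_mv_m+2^{m-1}v_{m+1}$. Lemma
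\ref{threshold}, applied successively to $k=1,2,\dots$, shows that the only
element of $S(x)$ is $s(2^{m-1})$. These points tend to $0$ as $m\to\infty$,
which proves (M3).

Finally, let $y^i$ and $x$ be as in the statement. By \eqref{location} and
dominated convergence, $N(y^i-x)\to0$ and
$(\varphi_n-p)(y^i)\to(\varphi_n-p)(x)$. Lemma \ref{lipschitz} then gives
$h(x)=\varphi_n(x)$.
\end{proof}

\begin{proposition}[Subdifferential of $h$]\label{carried}
The function $h$ is $\dbar$-carried and $\del_C$-carried by the mosaic
$(P_n,\varphi_n)$.
\end{proposition}

\begin{proof}
\textit{First step.} We show that $\del_Ch(\xb)\subset D\varphi_n(\xb)$ if
$\xb\in P_n$, and that $\del_Ch(\xb)=\emptyset$ if $\xb\in Z\setminus P$.

Fix $u\in V$ and $\delta>0$, and put
$\lambda(x):=\inf_{\|u'-u\|\le\delta}h^r(x;u')$. Take $x^i\to_h\xb$ such that
$\lambda(x^i)$ tends to $\Lambda:=\limsup_{x\to_h\xb}\lambda(x)$, and take
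$s^i\in S(x^i)$. We may assume that $s^i\to s$. Then $s\in S(\xb)$ by
\eqref{closed}. Since $u$ involves only finitely many coordinates,
$\phi_{s^i}'(x^i)u\to\phi_s'(\xb)u$. So \eqref{upper} gives
$\Lambda\le\phi_s'(\xb)u$.

If $s^i_k=1$, we apply \eqref{upper} and \eqref{slopes} to one of the two
vectors $u'=u\pm\delta v_k/b_k^2$, and obtain
\[
\lambda(x^i)\le\phi_{s^i}'(x^i)u-\frac{\delta}{2b_k}.
\]
Consequently $\Lambda=-\infty$, unless the supports of the $s^i$ lie in a fixed
finite set for all large $i$. In the latter case $s=s(n)$ for some $n$, so
$\xb\in P_n$ and $\Lambda\le\varphi_n'(\xb)u$. The pieces being disjoint, Fact
\ref{treiman} yields, for all $u\in V$,
\[
h^\uparrow(\xb;u)\le\varphi_n'(\xb)u\ \text{ if }\xb\in P_n,\qquad
h^\uparrow(\xb;u)=-\infty\ \text{ if }\xb\notin P .
\]
It remains to take $u=\pm v_k$.

\smallbreak
\textit{Second step.} Fix $\xb\in P_n$ and write $s:=s(n)$. For an integer
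$K\ge0$, say that $x$ is \textit{$K$-good} if $x\in P_n$,
$x-\xb\in{\rm span}\{v_1,\dots,v_K\}$, and every element of $S(x)$ agrees with
$s$ on $\{1,\dots,K\}$. We show that there are $K$-good points arbitrarily
close to $\xb$.

The point $\xb$ is $0$-good. Let $x$ be $(K-1)$-good and $t:=x_K-z_K(s)$. If
$t=0$, Lemma \ref{threshold} shows that all the elements of $S(x)$, including
$s$, have $K$-th digit $0$. So $x$ is $K$-good.

If $t\ne0$, let $x':=x+\eps v_K$ with $\eps\ne0$ small. We choose the sign of
$\eps$ so that $|t+\eps|<|t|$ if $s_K=0$, and $|t+\eps|>|t|$ if $s_K=1$. By
Lemma \ref{lipschitz} and \eqref{closed}, for $\eps$ small enough every
$s'\in S(x')$ agrees with $s$ on $\{1,\dots,K-1\}$. For such an $s'$ we have
$z_K(s')=z_K(s)$, so by \eqref{gamma} the number
\[
(\phi_{s'}-\phi_s)(x')-(\phi_{s'}-\phi_s)(x)
\]
is zero if $s'_K=s_K$ and positive otherwise. On the other hand,
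$(\phi_{s'}-\phi_s)(x')\le0\le(\phi_{s'}-\phi_s)(x)$. Hence $s'_K=s_K$ and
$\phi_{s'}(x')=\phi_s(x')$. Thus $x'$ is $K$-good, and the claim follows by
induction.

\smallbreak
\textit{Third step.} With $\xb$ and $s$ as above, let
$\xb^*\in D\varphi_n(\xb)$. We show that $\xb^*\in\dbar h(\xb)$. As
$\dbar h\subset\del_Ch$, this will complete the proof.

Since $\|v_k\|\le b_k^2$, there is $K>m(n)$ such that
$|\la\xb^*,v_k\ra|\le b_k/2$ for all $k>K$. For a $K$-good point $x$, put
\[
x^*:=\xb^*+\sum_{k=1}^K\big(\varphi_n'(x)v_k-\varphi_n'(\xb)v_k\big)v_k^*
\ \in D\varphi_n(x).
\]
As $x\to\xb$, we have $h(x)\to h(\xb)$ and $x^*\to\xb^*$. So it suffices to
prove that $x$ is a local minimum of $h-x^*$.

Suppose not. Then there are $y^i\to x$ with $(h-x^*)(y^i)<(h-x^*)(x)$, and
$y^i\to_hx$ by lower semicontinuity. By \eqref{closed}, we can find $y\in Z$
and $s'\in S$, agreeing with $s$ on $\{1,\dots,K\}$, such that
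\begin{equation}\label{contra}
(\phi_{s'}-x^*)(y)<(\phi_s-x^*)(x).
\end{equation}
Each side of \eqref{contra} is a sum over $k\in\Z$ of convex functions of the
$k$-th coordinate. Let $l>K$ be the first index where $s'$ and $s$ differ, with
$l:=+\infty$ if $s'=s$. For $k<l$, the two convex functions are the same, and
$x_k$ minimizes this function because $x^*\in D\varphi_n(x)$. So $l$ is finite,
and \eqref{contra} remains true when both sums are restricted to $k\ge l$.

On the right-hand side, the terms with $k\ge l$ are $x_k^2-2x_k^2\le0$. On the
left-hand side, $s'_l=1$ and $z_l(s')=z_l(s)=0$, so the term of index $l$ is at
least
\[
q_l^1(y_l)-b_l|y_l|/2\ \ge\ q_l^1(y_l)/2\ \ge\ b_l^2/2 .
\]
By \eqref{lower}, the term of index $k>l$ is at least $-2^kb_k$. By
\eqref{tail}, the restricted left-hand side is thus at least $b_l^2/4>0$, a
contradiction.
\end{proof}

\subsection{Removing the rest of the domain}\label{second}

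To apply Proposition \ref{gluing}\,(2), we push the part of $\dom h$ lying
between the pieces out of $Y$.

\begin{proposition}\label{thinclarke}
There are a mosaic and a function in $\Lsc(X)$ which is $\dbar$-carried and
$\del_C$-carried by this mosaic and equal to $+\infty$ on $Y\setminus P$.
\end{proposition}

\begin{proof}
We keep the notation of Subsection \ref{first}. Whether a point $x\in Y$ belongs
to $P_n$ depends only on the numbers $x_k$, $k\ge1$. For $j\ge1$, choose a
smooth function $\lambda_{n,j}$ of $(x_1,\dots,x_j)$, with values in $[0,1]$,
which is equal to $1$ on the projection of $P_n$ to $\R^j$ and to $0$ at
distance at least $1/j$ from this projection. By Lemma \ref{ismosaic}, if
$x\in Y\setminus P_n$, then $\lambda_{n,j}(x)=0$ for all large $j$. Put
\[
\zeta_j:=\prod_{n=0}^{j}(1-\chi_n\lambda_{n,j}),\qquad j\ge1 .
\]
These cylindrical functions take values in $[0,1]$ and involve only coordinates
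of positive index. They have two properties:
\begin{itemize}\itemsep0pt
\item[(a)] if $j\ge n$, then $\zeta_j=0$, hence also $\zeta_j'=0$, on $P_n$;
\item[(b)] if $x\in Y\setminus P$, then $\zeta_j(x)=1$ for all large $j$,
because $\chi_n(x)\ne0$ for only finitely many $n$.
\end{itemize}
The $\zeta_j$ do not depend on the size of the vectors $v_{-j}$. We may
therefore take $v_{-j}$ so small that the map $x\mapsto\zeta_j(x)v_{-j}$ and
its first two derivatives are bounded by $2^{-j}$ on $jB_X$. Then
\[
\Theta(x):=x-\sum_{j\ge1}\zeta_j(x)v_{-j}
\]
is a $C^2$ diffeomorphism of $X$, with inverse
$x\mapsto x+\sum_{j\ge1}\zeta_j(x)v_{-j}$. The same holds for the finite shear
$\Theta_n$ obtained by keeping only the terms with $j<n$. By (a),
$\Theta(P_n)=P_n$, and $\Theta=\Theta_n$, $\Theta'=\Theta_n'$ on $P_n$.

The sequence $(P_n,\varphi_n\circ\Theta_n)$ is a mosaic. Let $\del$ be $\dbar$
or $\del_C$. By \eqref{chain} and Propositions \ref{regular} and \ref{carried},
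for $x\in P_n$,
\[
\del(h\circ\Theta)(x)=\Theta_n'(x)^*D\varphi_n(\Theta_n(x))
=D(\varphi_n\circ\Theta_n)(x),
\]
while $\del(h\circ\Theta)$ is empty outside $P$. So $h\circ\Theta$ is
$\del$-carried by this mosaic. If $x\in Y\setminus P$, then by (b) the
coordinate of index $-j$ of $\Theta(x)$ tends to $-1$. Hence
$\Theta(x)\notin Z$ and $h(\Theta(x))=+\infty$.
\end{proof}

\subsection{A mosaic for the proximal and Hadamard subdifferentials}

In the third step of Proposition \ref{carried}, subgradients were obtained by a
passage to the limit. This is not available for $\del_P$ and $\del_H$, so we
use another construction. It starts from a function of one variable whose
subgradients are suppressed by small bumps, in the spirit of the counterexample
of Benoist \cite{Ben98}.

\begin{lemma}\label{cantor}
There are pairwise disjoint nonempty closed intervals
$I_0=[-1,1],I_1,I_2,\dots$, a continuous function $\psi:\R\to[-1/2,0]$, and
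bounded $C^\infty$ functions $\psi_0=0,\psi_1,\psi_2,\dots$ such that:
\smallbreak
{\rm(1)} if $t\in I_i$, then $\psi(t')-\psi_i(t')=O((t'-t)^2)$ for $t'$ near
$t$; in particular, $\psi=\psi_i$ on $I_i$;
\smallbreak
{\rm(2)} if $t\notin\bigcup_iI_i$, then
$\displaystyle\liminf_{t'\to t}\frac{\psi(t')-\psi(t)}{|t'-t|}=-\infty$.
\end{lemma}

\begin{proof}
Let $J_\emptyset:=[1,3/2]$. If $\sigma$ is a binary word of length $k$ and
$J_\sigma$ is an interval of length $b_k$, let $J_{\sigma0}$ and $J_{\sigma1}$
be its left and right closed end intervals of length $b_{k+1}$. The open gap
$O_\sigma$ between them has length at least $b_k/2$. This defines a Cantor set
$C$, whose points have infinite binary addresses. The $I_i$ are the closures of
the components of $\R\setminus(C\cup-C)$.

Call $\sigma$ a \textit{turn} if its length $k$ is at least $2$ and its last
two letters differ. For each turn, choose a smooth function $\rho_\sigma$ with
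compact support in $O_\sigma$ and with range $[-\sqrt{b_k},0]$. Put
$\psi(t):=\sum_\sigma\rho_\sigma(|t|)$, and let $\psi_i$ be equal to $\psi$ on
$I_i$ and to $0$ elsewhere. By symmetry, it is enough to check (1) and (2) at
the points $t\in C$.

If $t\in C$ is an endpoint of some $I_i$, its address is eventually constant.
So only finitely many turns are prefixes of this address. The corresponding
functions $\rho_\sigma$ vanish near $t$, and so does $\psi_i$. For any other
turn $\sigma$, of length $k$, the distance from $t$ to $J_\sigma$ is at least
$b_{k-1}/2$. Hence $|\rho_\sigma(t')|\le\sqrt{b_k}=b_{k-1}^2\le4(t'-t)^2$ on
$J_\sigma$. This proves (1).

Otherwise, the address of $t$ is not eventually constant, and infinitely many
of its prefixes are turns. Each of them, of length $k$, gives a point $t'$ with
$|t'-t|\le b_k$ and $\psi(t')-\psi(t)=-\sqrt{b_k}$. This proves (2).
\end{proof}

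\begin{proposition}\label{thinprox}
There are a mosaic and a function in $\Lsc(X)$ which is $\del_P$-carried and
$\del_H$-carried by this mosaic and equal to $+\infty$ on $Y\setminus P$.
\end{proposition}

\begin{proof}
\textit{First step.} Take a coordinate system indexed by $\N^*$. Let
\[
F(y):=\sum_k\big(y_k^2+\psi(y_k)\big)\ \text{ on }Y,\qquad
F:=+\infty\ \text{ outside }Y .
\]
Since $t^2+\psi(t)\ge t^2/2$, the function $F$ has compact sublevel sets, hence
is lsc. For each finitely supported sequence $\nu=(\nu_k)$ of nonnegative
integers, put
\[
Q_\nu:=\{y\in Y:y_k\in I_{\nu_k}\text{ for all }k\},\qquad
F_\nu(y):=|y|^2+\sum_k\psi_{\nu_k}(y_k).
\]
The function $F_\nu$ is elementary and agrees with $F$ on $Q_\nu$. We claim that
\begin{equation}\label{subF}
\del_PF=\del_HF=DF_\nu\ \text{ on }Q_\nu,\qquad
\del_HF=\emptyset\ \text{ outside }\textstyle\bigcup_\nu Q_\nu .
\end{equation}

If $y\in Y$ lies in no $Q_\nu$, then some $y_k$ lies in no $I_i$. By Lemma
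\ref{cantor}\,(2), one of the numbers $F^r(y;\pm v_k)$ is $-\infty$, so
$\del_HF(y)=\emptyset$. If $y\in Q_\nu$, Lemma \ref{cantor}\,(1) gives
$F^r(y;\pm v_k)=\pm F_\nu'(y)v_k$, so $\del_HF(y)\subset DF_\nu(y)$.
Conversely, let $y^*\in DF_\nu(y)$. For $y'\in Y$,
\[
F(y')-F(y)-\la y^*,y'-y\ra=\sum_k\Big[(y_k'-y_k)^2+\psi(y_k')-\psi(y_k)
-\psi_{\nu_k}'(y_k)(y_k'-y_k)\Big].
\]
For all but finitely many $k$ we have $|y_k|\le1/4$. The bracket is then
$(y_k'-y_k)^2+\psi(y_k')$, which is always nonnegative. By Lemma
\ref{cantor}\,(1), each remaining bracket is $O(\|y'-y\|^2)$ as $y'\to y$ in
$X$. Hence $y^*\in\del_PF(y)$, and \eqref{subF} is proved.

\smallbreak
\textit{Second step.} We now send the sets $Q_\nu$ to infinity in $Y$. Choose a
decreasing sequence $r_i\to0$, $i\ge1$, such that any two of the intervals
$I_0,\dots,I_i$ are at distance at least $2r_i$. Let $\beta_i:\R\to[0,1]$ be
smooth, with bounded first and second derivatives, equal to $0$ on
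$I_0\cup\dots\cup I_{i-1}$ and to $1$ at distance at least $r_i$ from this
union. In particular, $\beta_i=1$ on $I_i$.

If $t$ lies in no interval $I_i$, then $\beta_i(t)=1$ for infinitely many $i$.
Indeed, otherwise for every large $i$ there is $\kappa_i<i$ with
${\rm dist}(t,I_{\kappa_i})<r_i$. The choice of $r_i$ forces
$\kappa_{i+1}=\kappa_i$. So $\kappa_i$ is eventually equal to some $\kappa$,
and $t\in I_\kappa$.

Let $j(k,i):=2^k3^i$ for $k,i\ge1$, and define
\[
\Psi(y):=y+\sum_{k,i\ge1}j(k,i)\,\beta_i(y_k)\,v_{j(k,i)} .
\]
Since $k<j(k,i)$, we can choose the sizes of $v_1,v_2,\dots$ successively so
that the term along $v_j$ and its first two derivatives are bounded by $2^{-j}$
on $X$. Then $\Psi$ is $C^2$ and $\|\Psi'-{\rm Id}\|\le1/2$, so $\Psi$ is a
$C^2$ diffeomorphism of $X$. As $\Psi$ is triangular, induction on $k$ shows
that the $k$-th coordinate of $\Psi^{-1}(x)$ is a cylindrical function of $x$.

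Let $\Psi_\nu$ be the finite shear obtained by keeping only the terms with
$i\le\nu_k$. It is a triangular diffeomorphism, and its inverse is again a
finite shear. On $Q_\nu$, we have $\Psi=\Psi_\nu$ and $\Psi'=\Psi_\nu'$. Put
\[
\tilde h:=F\circ\Psi^{-1},\qquad P_\nu:=\Psi(Q_\nu)\subset Y,\qquad
\varphi_\nu:=F_\nu\circ\Psi_\nu^{-1}.
\]
By \eqref{chain} and \eqref{subF}, $\tilde h=\varphi_\nu$ and
$\del_P\tilde h=\del_H\tilde h=D\varphi_\nu$ on $P_\nu$, and $\del_H\tilde h$
is empty outside $P:=\bigcup_\nu P_\nu$. If $y\in Y$ lies in no $Q_\nu$, then
for some $k$ we have $\beta_i(y_k)=1$ for infinitely many $i$. The coordinates
of $\Psi(y)$ are then unbounded, so $\Psi(y)\notin Y$. Therefore
$\tilde h=+\infty$ on $Y\setminus P$.

\smallbreak
\textit{Third step.} Enumerate the sequences $\nu$, starting with $\nu=0$. It
remains to check that $(P_\nu,\varphi_\nu)$ is a mosaic. The functions
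$\varphi_\nu$ are elementary and satisfy (M1), since $\Psi_\nu^{-1}$ is a
finite shear. For a fixed $t\in I_1$, the points $\Psi(tv_k)$ lie in distinct
pieces and tend to $\Psi(0)=0$. This gives (M3).

For $\nu\ne0$, let $j_\nu:=\max\{j(k,\nu_k):\nu_k\ge1\}$. Each value of $j_\nu$
is taken by only finitely many $\nu$. By maximality, the entry of $\nu$ of
index $j_\nu$ is $0$, so $|x_{j_\nu}-j_\nu|\le1$ on $P_\nu$. Next, if
$\nu'\ne\nu$, some coordinate of $\Psi^{-1}$ maps $P_\nu$ and $P_{\nu'}$ into
disjoint closed intervals. So there is a cylindrical function with values in
$[0,1]$ which is $1$ on $P_\nu$ and $0$ on $P_{\nu'}$. Let $\chi_\nu$ be the
product of these functions over the predecessors $\nu'$ of $\nu$, multiplied by
$\beta(x_{j_\nu}-j_\nu)$. Here $\beta:\R\to[0,1]$ is smooth, equal to $1$ on
$[-1,1]$ and to $0$ outside $[-2,2]$. With $\chi_0:=1$, these functions satisfy
(M2).
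\end{proof}

\section{Broken links between regular functions and subdifferentials}
\label{results}

We say that an operator $\del$ lies \textit{between} $\del_1$ and $\del_2$ if
$\del_1f\subset\del f\subset\del_2f$ for all $f\in\Lsc(X)$. Recall that
$\Ecal(X)\subset\Rcal(X)$.

\begin{theorem}[Failure of subdifferential determination]\label{main}
Let $X$ be an infinite dimensional Banach space. For each of the three
statements below, there are $g\in\Ecal(X)$ and $f\in\Lsc(X)$ which satisfy it,
such that $\dom g\subset\dom f$ and $g-f$ is unbounded on $U\cap\dom g$ for
every neighbourhood $U$ of $0$.
\smallbreak
{\rm(1)} $\dom f$ is a linear subspace, $f$ is Lipschitz on its segments, and
$\del f\subset\del g$ on $X$ for every $\del$ between $\del_P$ and $\del_C$.
\smallbreak
{\rm(2)} $\del f=\del g$ on $X$ for every $\del$ between $\dbar$ and $\del_C$.
\smallbreak
{\rm(3)} $\del f=\del g$ on $X$ for every $\del$ between $\del_P$ and $\del_H$.
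\smallbreak\noindent
If $X$ is separable, one can also require that $\dom g$ be dense and that
$\del_Cg$ be at most single-valued.
\end{theorem}

\begin{proof}
By Proposition \ref{regular}, $\del g=Dg$ for all $g\in\Ecal(X)$ and all $\del$
between $\del_P$ and $\del_C$.

For (1), let $f$ be the function $h$ of Subsection \ref{first}, and let $g$ be
given by Proposition \ref{gluing} for the mosaic of Lemma \ref{ismosaic}. The
function $f$ is Lipschitz on the segments of $\dom f=Z\supset Y$ by Lemma
\ref{lipschitz}. By Propositions \ref{carried} and \ref{gluing}\,(1),
$\del f\subset\del_Cf\subset Dg$.

For (2), apply Proposition \ref{gluing}\,(2) to the mosaic and the function of
Proposition \ref{thinclarke}. This gives $f\le g$ with $\dbar f=\del_Cf=Dg$.
For (3), use Proposition \ref{thinprox} instead, which gives
$\del_Pf=\del_Hf=Dg$.

In all three cases, the unboundedness of $g-f$ comes from Proposition
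\ref{gluing}. If $X$ is separable, we start from a coordinate system with $V$
dense.
\end{proof}

Statement (1) has two consequences for the results of \cite{Las}. Let
$\gu(\xb;u)$ be defined as in \eqref{natural}, with the upper limit taken over
the points $x=\xb+tu'$, $t\searrow0$, $u'\to u$. The largest class in
\cite[Theorem 4.2]{Las} is $\LACG^{\natural a}(X)$, which contains
$\Lsc^{\natural\natural}(X)$. A function $g\in\Rcal(X)$ belongs to it exactly
when $\gu(\cdot\,;u)=g^r(\cdot\,;u)$ almost everywhere on each segment
$[\xb,\xb+u]\subset\dom g$. By \cite[Theorem 4.2\,(3)]{Las}, if $g$ is such a
function and $f$ is lsc, with convex domain and Lipschitz on its segments, then
$\del_Cf\subset\del_Cg$ implies that $f-g$ is constant on $\dom f$.

\begin{corollary}[Sharpness of upper semismoothness]\label{sharp}
Let $X$ be an infinite dimensional Banach space.
\smallbreak
{\rm(1)} $\Rcal(X)$ is contained neither in $\Lsc^{\natural\natural}(X)$ nor in
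$\LACG^{\natural a}(X)$.
\smallbreak
{\rm(2)} Modify the definition of $\Lsc^{\natural\natural}(X)$ by restricting
the upper limit in \eqref{natural} to $x\to_g\xb$, or only to the points with
$g(x)\le g(\xb)+M$ for a fixed $M>0$. The resulting class is not determined in
$\Lsc(X)$ for any $\del$ between $\del_P$ and $\del_C$.
\end{corollary}

\begin{proof}
Let $g$ be as in Theorem \ref{main}\,(1). By the result just quoted,
$g\notin\LACG^{\natural a}(X)$. For $\xb,u\in Y$, the modified value of
$\gsu(\xb;u)$ is at most $g^r(\xb;u)$, by \eqref{sublevel} with $\alpha=0$. It
is at least $g^r(\xb;u)$, as one sees by taking $x=\xb$. So $g$ belongs to the
modified class.
\end{proof}

For the Clarke subdifferential, the assumption on the dimension is necessary.

\begin{theorem}[Determination of $\Rcal(X)$ and dimension]\label{dimension}
Let $X$ be a Banach space. The class $\Rcal(X)$ is determined in $\Lsc(X)$ for
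the Clarke subdifferential if and only if $X$ is finite dimensional.
\end{theorem}

\begin{proof}
In view of Theorem \ref{main}, we only have to treat the case $\dim X<\infty$.
Let $g\in\Rcal(X)$ and $f\in\Lsc(X)$, and assume $\del_Cf\subset\del_Cg$ on an
open convex set $\Omega$ meeting $\dom f$. Since $g$ is regular and Lipschitz
on segments,
\begin{equation}\label{finite}
g^\uparrow(x;y-x)=g^d(x;y-x)\le g^r(x;y-x)<+\infty
\qquad\text{for all }x,y\in\dom g .
\end{equation}

\textit{First step.} By Fact \ref{classical}\,(1), $\Omega\cap\dom f$ lies in
the closure of $\dom g$. After a translation, the affine hull $L$ of $\dom g$
is a linear subspace. At the points of $\Omega$, the subderivatives $f^d$,
$f^\uparrow$, $g^d$, $g^\uparrow$ are $+\infty$ in the directions outside $L$,
and in the directions of $L$ they are those of the restrictions to $L$. We may
thus assume $L=X$. Then $U:=\Omega\cap{\rm int}\dom g$ is a nonempty open
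convex set.

By \eqref{finite} and Fact \ref{classical}\,(3), $g$ is locally Lipschitz on
$U$. So $\del_Cf$ is locally bounded on $U$. By Fact \ref{classical}\,(2) and
connectedness, $f$ is either identically $+\infty$ or locally Lipschitz on $U$.
In the second case, both functions are differentiable at almost every $x\in U$,
and at such a point the regularity of $g$ gives
$f'(x)\in\del_Cf(x)\subset\del_Cg(x)=\{g'(x)\}$. In both cases, $f=g+c$ on $U$
for some $c\in\xR$.

\smallbreak
\textit{Second step.} Fix $y\in U$. If $x\in\Omega\cap\dom g$, then
${]}x,y]\subset U$. As $f$ is lsc and $g$ is continuous on $[x,y]$, we get
$f(x)\le g(x)+c$. So $f\le g+c$ on $\Omega$.

Suppose that the inequality is strict at some point of $\Omega$. By Fact
\ref{classical}\,(1) and the lower semicontinuity of $g+c$, it is strict at a
point $x\in\Omega$ with $\del_Cf(x)\ne\emptyset$. Then $x\in\dom g$. For $u'$
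near $y-x$ and $0<t\le1$, the point $x+tu'$ lies in $U$, where $f=g+c$. Since
$g+c$ is lsc and $g(x)+c>f(x)$, it follows that
$f^\uparrow(x;y-x)\ge f^d(x;y-x)=+\infty$. But Fact \ref{classical}\,(1) and
the inclusion $\del_Cf(x)\subset\del_Cg(x)$ give
$f^\uparrow(x;y-x)\le g^\uparrow(x;y-x)$, which contradicts \eqref{finite}.
Hence $f=g+c$ on $\Omega$, and $c$ is finite because $\Omega$ meets $\dom f$.
\end{proof}

\section{Examples and comments}\label{examples}

The words ``radially Lipschitz'' in Lassonde's question can be read in a weaker
or in a stronger sense than in the definition of $\Rcal(X)$. The answer is
negative under both readings.

\subsection{Lipschitz continuity on open segments only}\label{endpoints}

Suppose that $g$ is only required to be continuous on the closed segments of
its domain and locally Lipschitz on the open ones. Then one dimension is
enough. Let $g(t):=\sqrt t$ for $t\ge0$ and $g(t):=+\infty$ for $t<0$. This
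function is regular, with $\del_Cg(0)=\R$. It is not in
$\Lsc^{\natural\natural}(\R)$, since $g^r(0;1)=+\infty$. Lowering the value
$g(0)$ changes neither lower semicontinuity nor the subdifferential. So the
Lipschitz condition up to the endpoints cannot be omitted from Theorem
\ref{dimension}.

\subsection{Real-valued functions}\label{realvalued}

\begin{proposition}
There is a regular, everywhere Fr\'echet differentiable function
$g:\ell^2\to\R$, of class $C^\infty$ on every line, such that
$\gu(0;u)=+\infty$ for some $u$. In particular,
$g\notin\Lsc^{\natural\natural}(\ell^2)$.
\end{proposition}

\begin{proof}
Let $(e_n)_{n\ge0}$ be an orthonormal basis. For $n\ge2$, put
$a_n:=e_0/n+e_n/n^2$ and $p_n:=ne_0-n^2e_n$, so that $\la p_n,a_n\ra=0$. The
closed balls $B_n$ of centre $a_n$ and radius $1/(4n^2)$ are pairwise disjoint,
do not contain $0$, and accumulate only at $0$. Let $\beta:\ell^2\to[0,1]$ be
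$C^\infty$, with bounded gradient, support in the unit ball and $\beta(0)=1$.
Define
\[
g(x):=\sum_{n\ge2}n^{-3}\,\beta\big(4n^2(x-a_n)\big)\,
\sin\big(n^3\la p_n,x\ra\big).
\]
Then $g$ is $C^\infty$ outside $0$ and $g(x)=O(\|x\|^3)$, so $g$ is Fr\'echet
differentiable at $0$ with $\nabla g(0)=0$. A line through $0$ meeting
infinitely many $B_n$ would have to be $\R e_0$, which meets none of them. So
$g$ is $C^\infty$ on every line.

On $B_n$, $\nabla g(x)$ is a multiple of $p_n$ up to an error $O(1/n)$, and
$\nabla g=0$ outside the balls. Given $u$, let $u^n$ be its orthogonal
projection on $p_n^\perp$. Since $p_n/\|p_n\|\to0$ weakly, $u^n\to u$, and
$g^r(x;u^n)=O(1/n)$ on $B_n$. By Fact \ref{treiman},
$g^\uparrow(0;u)\le0=g^d(0;u)$. So $g$ is regular.

Finally, $a_n=\frac1n(e_0+e_n/n)$ and
$g^r(a_n;e_0-\alpha a_n)=\la p_n,e_0-\alpha a_n\ra=n$ for every $\alpha\ge0$.
Hence $\gsu(0;e_0)=\gu(0;e_0)=+\infty$.
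\end{proof}

\subsection{Remaining questions}

In Theorem \ref{main}, the function $f$ is Lipschitz on segments in statement
(1), where only an inclusion of subdifferentials is obtained. We do not know
whether equality can be obtained with $g\in\Ecal(X)$ and $f$ continuous on the
segments of a convex domain. Statements (2) and (3) use different pairs of
functions, and we do not know whether a single pair can satisfy both.

\end{document}
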